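# The Margin Needed for Exact Splits in Differentially Private Greedy Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy decision tree selects one attribute at every node. Chaves et al. (IEEE S&P 2025) calibrate each selection to the smooth sensitivity of an indicator utility, so that a node receives its exact best split when that split leads by a large margin. We ask how small this margin can be for any $(\varepsilon,\delta)$-differentially private algorithm. For one selection, a margin of $O(\log(1/\delta)/\varepsilon)$ suffices whatever the number of candidates. We prove that a tree of depth $d$ over $m$ attributes needs a margin of

$$\Omega\Big(\min\big\{\sqrt{d\log(1/\delta)},\ \log m\big\}\big/\varepsilon\Big).$$

Each term is matched by an algorithm: the first up to a constant once $d\ge\log^2(1/\delta)$, and the second up to a factor $O(\log(1/\delta))$ once attributes outnumber records. The margin can therefore be independent of the depth or of the number of attributes, but not of both.

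## 1. Introduction

Private decision trees are usually built by calling a private selection mechanism at each node and dividing the privacy budget among the levels [2, 3]. Chaves et al. [1] propose Smooth Noisy Max for this role. Their utility is 1 for the attribute with the largest Max operator score and 0 for all others. Its smooth sensitivity decays exponentially in the *margin*, the lead of the best attribute over the runner-up. The method thus aims to get clear winners exactly right, and asks for nothing in a close call.

This goal is easy at a single node. Finding a nearly best attribute incurs error proportional to $\log m$, but a clear winner can be released at a margin that does not depend on $m$ [6, 7]. We study whether that advantage survives in a deep tree.

Lower bounds for composition do not settle the question. They need the same records to influence many answers, and a tree works against this. If a few records decide a close call, then one of the competing attributes separates them from the bulk of the data. By sometimes choosing that attribute, an algorithm moves those records into a small subtree, which can happen to a record only logarithmically often. Section 5 turns this observation into a bound with no dependence on the depth.

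Our construction removes this escape. It has a winner whose margin is controlled by a small group of records, while *no private algorithm can find any attribute that separates those records*. They stay together along a whole path, and the tree leaks one bit about them at every level.

#### Problem Statement

Let $k^*$ be the least $k$ for which some $(\varepsilon,\delta)$-differentially private algorithm does the following. Given at most $n$ records with $m$ attributes, it outputs a tree of depth $d$ in which, with probability at least $2/3$, every node of margin at least $k$ is split on its best attribute. Other nodes may be split on any unused attribute. The algorithm need not be efficient or work node by node. We seek $k^*$.

#### Contributions

Write $L=\ln(1/\delta)$. Under the assumptions of Section 2:

i) We prove $k^*=\Omega(\min\{\sqrt{dL},\ln m\}/\varepsilon)$ (Theorem 4.1). This is the main result. The only earlier bound we know of is the single-selection bound $\Omega(\min\{L,\ln m\}/\varepsilon)$. For $\varepsilon=1$ and $\delta=1/n$, that bound is at most logarithmic in $n$, whereas ours reaches $n^{\Omega(1)}$.

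ii) We assemble known tools into algorithms showing that neither term can be improved by much (Theorems 5.1 and 5.2).

iii) We bound the smoothing parameter of any private tree with a utility guarantee of the form stated in [1] (Corollary 6.1).

For $m\ge n$, and up to constant factors, the bounds on $k^*$ are:

| Regime | Lower bound | Upper bound |
|---|---|---|
| $\delta>0$, $\ \ln m\ge\sqrt{dL}$, $\ d\ge L^2$ | $\sqrt{dL}/\varepsilon$ | $\sqrt{dL}/\varepsilon$ |
| $\delta>0$, $\ \ln m\le\sqrt{dL}$ | $\ln m/\varepsilon$ | $L\ln m/\varepsilon$ |
| $\delta=0$ | $d\ln m/\varepsilon$ | $d\ln m/\varepsilon$ |

Section 2 gives definitions, and Section 3 reviews earlier work. Sections 4 and 5 contain the lower and upper bounds. Section 6 applies the lower bounds to smooth sensitivity, and Section 7 concludes.

## 2. Preliminaries

A record consists of $m$ categorical attributes and a class. A database $\mathbf x$ is a multiset of records, and two databases are neighbors if they differ by adding or removing one record. The lower bounds use two classes and attribute values $\{0,1,2\}$. The upper bounds allow any constant number of classes and any constant number $\sigma$ of values.

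Throughout, $n$ is sufficiently large and

$$0<\varepsilon\le1,\qquad 0\le\delta\le 1/n,\qquad m\ge2d,\qquad D:=\max\{d,\ln m,1/\varepsilon\}\le n^{1/10}.$$

We set $L=\infty$ when $\delta=0$.

**Definition 2.1 (Differential privacy [4]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(\mathbf x)\in F]\le e^\varepsilon\Pr[\mathcal A(\mathbf x')\in F]+\delta$ for all neighbors $\mathbf x,\mathbf x'$ and all events $F$.

By iteration, databases at distance at most $K$ satisfy

$$\Pr[\mathcal A(\mathbf x)\in F]\le e^{K\varepsilon}\big(\Pr[\mathcal A(\mathbf x')\in F]+K\delta\big).\tag{1}$$

In a *tree*, every node at depth $0,\dots,d-1$ carries an attribute not used above it and has one child per value, as in ID3. Remark 4.7 discusses early stopping. The *default* attribute of a node is its first unused one, so a tree can be stored by listing its non-default nodes. We write $\mathbf x_v$ for the records that reach node $v$. At most $nd$ internal nodes are nonempty.

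**Definition 2.2 (Max operator [2]).** Let $\tau^a_{i,y}$ count the records of $\mathbf x_v$ with value $i$ on attribute $a$ and class $y$. Then

$$\mathrm{MaxOp}(\mathbf x_v,a)=\sum_i\max_y\tau^a_{i,y}.$$

**Definition 2.3 (Margin and exactness).** The margin $g(v)$ is the largest score of an unused attribute at $v$ minus the second largest. For an integer $k\ge1$, a tree is *$k$-exact* if every internal node with $g(v)\ge k$ carries its best attribute. An algorithm is $k$-exact if it outputs a $k$-exact tree with probability at least $2/3$ on every database of at most $n$ records.

Adding a record raises each score by 0 or 1. Hence $g(v)$ has sensitivity 1, and fewer than $g(v)$ additions or removals cannot change the best attribute.

We use two published results.

**Theorem 2.4 (Fingerprinting codes; Tardos [9], in the formulation of [10]).** For all $N\ge2$ and $\xi\in(0,1)$ there are a random binary matrix $X$, with $N$ rows and $O(N^2\ln(N/\xi))$ columns, and a jointly distributed map $\mathrm{Trace}$ from binary words to $[N]\cup\{\bot\}$ with the following property. Let $z$ be computed by any randomized procedure from the rows indexed by $J\subseteq[N]$. Call $z$ *feasible* if it agrees with those rows in every column where they are unanimous. Then

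$$\Pr[z\text{ is feasible and }\mathrm{Trace}(z)=\bot]\le\xi,\qquad \Pr[\mathrm{Trace}(z)\in[N]\setminus J]\le\xi.$$

**Theorem 2.5 (Bounded noise; a special case of Dagan and Kur [12]).** Let $\varepsilon\le1$, let $\delta>0$ be sufficiently small, and let $T\ge L^2$. There is a distribution on $[-R,R]$, with $R=O(\sqrt{TL}/\varepsilon)$, such that adding independent samples from it to $T$ adaptively chosen sensitivity-1 queries is $(\varepsilon,\delta)$-DP.

## 3. Private Greedy Trees

#### Dividing the Budget

Friedman and Schuster [2] run the exponential mechanism at each node. With budget $\varepsilon/d$ per level, a node of margin $k$ is split wrongly with probability at most $me^{-\varepsilon k/(2d)}$. A union bound gives

$$k^*=O(d\ln(mn)/\varepsilon),\tag{2}$$

even for $\delta=0$. Wang, Dick and Balcan [3] prove learning guarantees for trees with per-level budgets. Chaves et al. [1] keep the division among levels and replace the selection mechanism by one based on smooth sensitivity [5]. We adopt their tree model and their objective, but rely on none of their theorems.

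#### Stable Selection

A winner can be released after a private test of its margin, following Dwork and Lei [6] and Thakurta and Smith [7]. Chaudhuri, Hsu and Song [8] extend this to small sets of near-winners. These results concern one selection.

#### Counting in Trees

Ghazi et al. [13] prove depth-dependent lower bounds for releasing the counts in a complete binary tree. Lebeda et al. [14] and Bao et al. [15] identify well-populated nodes with little dependence on the depth. In these works the splits are fixed independently of the data, so the bounds do not address the choice of attributes.

#### Fingerprinting

Bun, Ullman and Vadhan [10] introduced fingerprinting lower bounds for private marginals. Steinke and Ullman [11] gained a factor $\sqrt L$ by replicating each row and applying group privacy. The last step of our proof is their argument. What is new is the reduction that makes a tree produce a feasible word.

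## 4. The Lower Bound

**Theorem 4.1.** There is an absolute constant $c>0$ such that $k^*\ge c\min\{\sqrt{dL},\ln m\}/\varepsilon$.

### 4.1. Scores on the Spine

The *spine* of a tree is the path that always follows value 0. Call the two classes positive and negative. In our databases, only negative records ever take value 2. We also add as many all-zero negative records as there are positive records, and call them *ballast*.

The *balance* of attribute $a$ at a node is the number of positive records there with $a=1$, minus the number of negative ones. At a spine node, the negative class is a majority in children 0 and 2. Therefore

$$\mathrm{MaxOp}(\mathbf x_v,a)=\#\{\text{negative records in }\mathbf x_v\}+\max\{0,\ \text{balance of }a\}.\tag{3}$$

A packing argument [16] handles pure privacy and the easy range of Theorem 4.1.

**Proposition 4.2.** $k^*=\Omega(\min\{d\ln(m/d),L\}/\varepsilon)$. In particular, $k^*=\Omega(\min\{\ln m,L\}/\varepsilon)$.

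*Proof.* Let $\mathcal A$ be private and $k$-exact. We may assume $k\le D^3$, since otherwise the bound holds. Take $d$ disjoint blocks of $p=\lfloor m/d\rfloor$ attributes. For $t=0,\dots,d-1$, add $2k(d-t)$ positive records with value 1 on block $t$ and 0 elsewhere. With ballast, this is the database $\mathbf x$.

Given one attribute $a_t$ from each block $t$, form $\mathbf x_a$ by adding $k$ negative records with value 0 on $a_0,\dots,a_{d-1}$ and 1 elsewhere. This database has at most $5kd^2\le n$ records.

If the spine starts with $a_0,\dots,a_{t-1}$, then $a_t$ has balance $2k(d-t)$ at depth $t$, and every other balance is smaller by at least $k$. By (3) and induction, every $k$-exact tree for $\mathbf x_a$ has spine $a$.

Some $a$ is the spine of $\mathcal A(\mathbf x)$ with probability at most $p^{-d}$. Since $k\delta\le\sqrt\delta$, inequality (1) gives $2/3\le e^{k\varepsilon}(p^{-d}+\sqrt\delta)$. As $p\ge2$ and $\delta$ is small, the first claim follows. The second follows from $d\ln(m/d)\ge\ln(m/d)+(d-1)\ln2\ge\ln m$. ∎

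For the rest of the section let $\delta>0$. For a small constant $c_1\le1/6$, put

$$N=\Big\lfloor c_1\min\Big\{\sqrt{d/L},\ \frac{\ln m}{L}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\frac{L}{4\varepsilon}\Big\rfloor,\qquad W=NK,\qquad B=\lceil1/\delta\rceil.$$

If $N\le1$, then $\min\{\sqrt{dL},\ln m\}=O(L)$, and Proposition 4.2 proves Theorem 4.1. So assume $N\ge2$. Then

$$W\ge\frac{c_1}{16\varepsilon}\min\{\sqrt{dL},\ln m\},\qquad N\le D,\qquad W\le D^2,\qquad e^{K\varepsilon}\le\delta^{-1/4}.\tag{4}$$

It suffices to show that no $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ is $W$-exact. To do so, we encode an arbitrary matrix $X\in\{0,1\}^{N\times d}$, with columns indexed from 0, as a random database $\mathbf x(X)$.

### 4.2. A Winner with Unreachable Rivals

Partition the attributes into $d^2$ blocks $(t,b)$, where $0\le t,b<d$, each of size greater than $B^{2N+1}$. This is possible because $d^2(B^{2N+1}+1)\le e^{(4N+4)L}\le e^{6NL}\le m$. The blocks $(t,\cdot)$ all encode column $t$.

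Make the following choices independently in each block. Pick a uniformly random attribute $w$, the block's *winner*, and let $U_0$ be the rest of the block. Then pick a uniformly random chain

$$U_0\supset U_1\supset\dots\supset U_{2N},\qquad |U_i|=B^{2N+1-i}\quad(1\le i\le2N),$$

and set $U_{2N+1}=\emptyset$. The attributes in $U_1$ are the block's *rivals*.

We add two kinds of records. Here and below, unspecified values are 0.

- **Users.** For each row $j\in[N]$, add $K$ identical negative records. In every block $(t,b)$ with $X_{jt}=1$, they have value 1 on $U_j$.
- **Supporters.** For each block and each $j\in[N]$, add $K$ identical positive records with value 1 on that block's set $U_{N+j}\cup\{w\}$.

When all these records are present, they contribute $W$ to the balance of $w$. To an attribute in $U_i\setminus U_{i+1}$ of block $(t,b)$ they contribute

$$K\Big(\max\{0,i-N\}-\sum_{j\le\min\{i,N\}}X_{jt}\Big).\tag{5}$$

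If column $t$ is all ones, (5) is at most 0, so $w$ leads its block by $W$. If the column is all zeros, $w$ is indistinguishable from the attributes in $U_{2N}$. A user leaves the spine only if the spine uses a rival.

The remaining records of $\mathbf x(X)$ are described in Section 4.3. They depend neither on $X$ nor on the random choices above.

**Lemma 4.3 (Rivals are unreachable).** For every $X$, the spine of $\mathcal A(\mathbf x(X))$ contains a rival with probability at most $4n^{-1/4}$.

*Proof.* Fix a block and an index $i\in[2N]$. Condition on all random choices except this block's $U_i$. Only one group of $K$ records can depend on $U_i$: user $i$ if $i\le N$, and the block's supporter group $i-N$ otherwise. Delete that group. The resulting database $\mathbf x'$ is fixed by the conditioning.

The set $U_i\setminus U_{i+1}$ is a uniformly random subset of $U_{i-1}\setminus U_{i+1}$, of relative size at most $|U_i|/|U_{i-1}|\le1/B$. It is independent of $\mathcal A(\mathbf x')$. Hence the spine of $\mathcal A(\mathbf x')$ meets it with probability at most $d/B\le d\delta$.

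Apply (1) for each value of $U_i$ and average. The spine of $\mathcal A(\mathbf x(X))$ meets $U_i\setminus U_{i+1}$ with probability at most $(d+K)\delta^{3/4}$. Summing over blocks and indices gives

$$2Nd^2(d+K)\delta^{3/4}\le4D^5n^{-3/4}\le4n^{-1/4}.\qquad∎$$

**Lemma 4.4 (Zero columns hide their winners).** For every $X$, with probability at least $1-d^2/B$, there is no all-zero column $t$ such that the spine attribute at depth $t$ is the winner of a block $(t,b)$.

*Proof.* Suppose column $t$ is zero, and fix $b$. The database depends on the choices in block $(t,b)$ only through the nested sets $U_{N+j}\cup\{w\}$. Every permutation of $U_{2N}\cup\{w\}$ fixes these sets and preserves the distribution of the choices. So, given the database, $w$ is uniform on a set of size $B+1$. The attribute at depth $t$ equals $w$ with probability at most $1/B$. Sum over $t$ and $b$. ∎

### 4.3. A Clock

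In a close call the algorithm may choose any unused attribute. It could try to stall with a useless split, or to spoil a later block. We now force a block $(t,\cdot)$ to lead at depth $t$, whatever was chosen before.

Let $\kappa=\lceil\log_2m\rceil$. By Bertrand's postulate there is a prime $q$ with

$$\max\{2d^2\kappa,\ 2dW\}\le q\le12D^3.$$

Assign distinct polynomials over $\mathbb F_q$ of degree less than $\kappa$ to the attributes. Let $G_a\subset\mathbb F_q^2$ be the graph of the polynomial of $a$. This is the set system of Kautz and Singleton [17]. Each graph has $q$ points, and two graphs share fewer than $\kappa$ points. Consequently, for any $s<d$ distinct attributes, the union of their graphs has size $\lambda q$ with

$$s-\tfrac14\le\lambda\le s.\tag{6}$$

For each block $(t,b)$, add:

- **Offset records.** These are $2tq^2+(d^2-t^2)q-bW$ positive records with value 1 on the whole block.
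- **Clock records.** For each point of $\mathbb F_q^2$, these are $2t$ negative records. They have value 1 on the whole block, and value 2 on each attribute $a$ outside the block whose graph $G_a$ contains the point.

Adding ballast completes $\mathbf x(X)$. Each block has at most $4dq^2$ positive records and $2dq^2$ clock records. The database therefore has at most $11d^3q^2=O(D^9)$ records, which is at most $n$.

**Lemma 4.5 (The clock advances).** Take any tree whose spine contains no rival. If column $s$ of $X$ is all ones, then the spine node at depth $s$ has margin at least $W$, and its best attribute is the winner of a block $(s,b)$.

*Proof.* Call a block *intact* if none of its attributes occurs above this node. Let $\lambda$ be as in (6), for the $s$ attributes above the node. The offset and clock records contribute equally to the balances of all attributes in a block. Call this contribution the block's *base*.

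A block that is not intact has lost all its offset and clock records, so its base is 0. An intact block $(t,b)$ has kept its offset records, and has lost its clock records at exactly $\lambda q$ points. Its base is

$$(d^2-t^2+2t\lambda)q-bW=\big(d^2+\lambda^2-(t-\lambda)^2\big)q-bW.$$

Fewer than $d$ blocks fail to be intact, so some block $(s,b)$ is intact. Take the least such $b$, and let $M$ be its base. Every other base is at most $M-W$:

- For an intact block $(s,b')$, this holds because $b'>b$.
- For an intact block $(t,b')$ with $t\ne s$, (6) gives $(t-\lambda)^2-(s-\lambda)^2\ge\frac9{16}-\frac1{16}$. The base is thus lower by at least $q/2-(d-1)W\ge W$.
- For a block that is not intact, it holds because $M\ge\frac{15}{16}q-(d-1)W\ge W$.

Users and supporters add at most $W$ to any balance. So every attribute outside block $(s,b)$ has balance at most $M$.

The supporters of $(s,b)$ are present because the block is intact. The users are present because the spine contains no rival. By (5), the winner of $(s,b)$ has balance $M+W$, and the rest of its block has balance at most $M$. Since $M>0$, equation (3) finishes the proof. ∎

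### 4.4. Tracing

Decode a word $z\in\{0,1\}^d$ from the tree as follows. Set $z_t=1$ if the spine attribute at depth $t$ is the winner of some block $(t,b)$, and set $z_t=0$ otherwise.

**Lemma 4.6.** If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $W$-exact, then for every $X$ the word $z$ is feasible with probability at least $0.6$.

*Proof.* With probability at least $2/3-4n^{-1/4}-d^2/B\ge0.6$, the tree is $W$-exact and the favorable events of Lemmas 4.3 and 4.4 both occur. Then $z_t=0$ on all-zero columns. By Lemma 4.5, $z_t=1$ on all-one columns. ∎

*Proof of Theorem 4.1.* For $\delta=0$, use Proposition 4.2. Otherwise, suppose that $\mathcal A$ is $(\varepsilon,\delta)$-DP and $W$-exact.

Draw $X$ from Theorem 2.4 with $\xi=\delta$. Since $N\le1/\delta$, it has $O(N^2L)$ columns, which is at most $d$ when $c_1$ is small enough. Pad it with zero columns, and discard these positions after decoding.

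Build $\mathbf x(X)$ with fresh randomness, run $\mathcal A$, and decode $z$. By Lemma 4.6 and Theorem 2.4, $\mathrm{Trace}(z)\ne\bot$ with probability at least $0.6-\delta\ge1/2$. Hence some fixed row $j$ is accused with probability at least $1/(2N)$.

Now repeat the experiment with the $K$ records of user $j$ omitted. This procedure does not read row $j$, so $j$ is accused with probability at most $\delta$. For each fixed code, tracing map, and choice of winners and chains, the two databases are at distance $K$. Averaging (1) and using (4) gives

$$\frac1{2N}\le\delta^{-1/4}(\delta+K\delta)\le2Kn^{-3/4}.$$

Thus $n^{3/4}\le4W\le4n^{1/5}$, which is false for large $n$. So $k^*>W$, and (4) gives the theorem. ∎

**Remark 4.7 (Early stopping).** Both lower bounds inspect only the spine. In the hard instances, each spine node of an exact tree has a split that classifies at least $k$ more records correctly. The bounds therefore also hold if the tree may stop at any node where no split gains $k$ records. This includes all nodes with fewer than $k$ records.

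## 5. Upper Bounds

In this section $\delta>0$.

### 5.1. A Margin Independent of the Number of Attributes

We combine the margin test of [6, 7] with bounded noise.

**Theorem 5.1.** $k^*=O\big(\sqrt{(d+L^2)L}/\varepsilon\big)$.

*Proof.* Take the noise of Theorem 2.5 with $T=\lceil d+L^2\rceil$. At each node, add an independent sample to $g(v)$. If the result exceeds $R+1$, split on the best attribute, and otherwise split on the default. Every node of margin greater than $2R+1$ gets its best attribute.

For privacy, fix neighbors $\mathbf x,\mathbf x'$ that differ in a record $r$. If a test passes on either input, the margin on that input is at least 2, so both inputs have the same best attribute.

An analyst who knows both databases can therefore simulate the algorithm. The analyst queries the noisy margins at the $d$ nodes on the path of $r$, computes all other noisy margins directly, and uses the best attribute of $\mathbf x$ whenever a test passes. Privacy follows from Theorem 2.5 and post-processing. ∎

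### 5.2. A Margin Independent of the Depth

When rivals can be found, the escape described in the introduction works. We use a heavy–light decomposition [18], the binary-tree counter [19, 20], and the charging argument of Gupta et al. [21], developed further in [22, 23].

At a node, the algorithm selects a pair $(a,j)$, consisting of an attribute and a designated *heavy* child. The other children are *light*. Given estimates $\hat\tau_y$ of the node's class counts, and $\hat n=\sum_y\hat\tau_y$, define

$$s(a,j)=\sum_{i\ne j}\max_y\tau^a_{i,y}+\max_y\Big(\hat\tau_y-\sum_{i\ne j}\tau^a_{i,y}\Big)-\pi(a,j),$$

$$\pi(a,j)=\max\Big\{0,\ \max_{i\ne j}\sum_y\tau^a_{i,y}-\frac{\hat n}2\Big\}.$$

For fixed estimates, a record in the heavy child does not affect $s(a,j)$. Any other record changes it by at most 2. The penalty $\pi$ discourages large light children.

For a large constant $C$, set

$$S=\sigma nd+1,\quad h=\lceil\log_{3/2}n\rceil,\quad \eta=\frac{\varepsilon}{30(h+L)},\quad E=\frac{C\ln^2n}{\varepsilon},\quad \alpha=3E+\frac{\ln(10\sigma mS)}\eta.$$

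A global counter receives at most $S$ vectors of class counts, one at a time. Whenever a dyadic interval of positions is completed, it releases that interval's sum with Laplace noise of scale $3(1+\log_2S)/\varepsilon$ in each coordinate. Its *reading* is the sum of the released values over the dyadic decomposition of the current prefix.

> **Algorithm 1: Grow$(v,\ell)$**, first called on the root with $\ell=0$.
>
> 1. Let $\tilde\tau$ be the class counts of $\mathbf x_v$ plus Laplace noise of scale $3(h+1)/\varepsilon$. Let $Z$ be the current reading.
> 2. Set $\hat\tau=\tilde\tau-(\text{current reading}-Z)$.
> 3. If $v$ has depth $d$, or $\ell=h$, or $\hat n\le13\alpha$, then *close* $v$: send the class counts of $\mathbf x_v$ to the counter and return.
> 4. Draw $(a,j)$, with $a$ unused, with probability proportional to $e^{\eta s(a,j)}$. Split $v$ on $a$.
> 5. Call Grow$(v',\ell+1)$ on each light child $v'$. Then replace $v$ by its heavy child and go to step 2.

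The run halts if it would visit more than $S$ nodes. All nodes that it does not split receive default attributes.

**Theorem 5.2.** Algorithm 1 is $(\varepsilon,\delta)$-DP and $k$-exact for some $k=O(L\ln(mn)/\varepsilon)$.

*Proof.* See Appendices A.1 and A.2.

**Corollary 5.3.** Let $m\ge n$ and $F=\min\{\sqrt{dL},\ln m\}/\varepsilon$. Then $k^*=\Omega(F)$ and $k^*=O(LF)$. If $d\ge L^2$ and $\ln m\ge\sqrt{dL}$, then $k^*=\Theta(\sqrt{dL}/\varepsilon)$.

*Proof.* Combine Theorems 4.1, 5.1 and 5.2. ∎

The last row of the table in Section 1 follows from Proposition 4.2 and (2).

### 5.3. Giving Up at Close Calls

The cost in Theorem 4.1 comes from continuing below a close call. The next statement is an instance of target charging [23].

**Proposition 5.4.** Suppose that a branch may be abandoned at any node of margin less than $k$, however good its splits are. Then $k=O(L^2/\varepsilon)$ suffices, with no dependence on $d$ or $m$.

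*Proof.* See Appendix A.3.

## 6. Application — The Smoothing Parameter

Let $u$ be the utility of [1], the indicator of the best attribute at a node. Its smooth sensitivity is $\mathcal S_{u,\beta}(\mathbf x_v)=\max_t e^{-\beta t}LS_u(\mathbf x_v,t)$, where $LS_u(\mathbf x_v,t)$ is the largest local sensitivity within distance $t$. This local sensitivity is at most 1, and it vanishes for $t\le g(v)-2$. Hence

$$\mathcal S_{u,\beta}(\mathbf x_v)\le e^{-\beta(g(v)-1)}.$$

Call a tree algorithm *$(\Gamma,\beta)$-accurate* if each node, given the attributes above it, misses its best attribute with probability at most $\Gamma\,\mathcal S_{u,\beta}(\mathbf x_v)$. The expected-error bound stated in [1] has this form, with $\Gamma=O(d\ln m/\varepsilon)$. Since $\beta$ appears in the exponent, raising it is the main way to improve such a guarantee.

**Corollary 6.1.** Let $m\ge n$ and $1\le\Gamma\le n^{O(1)}$. Every $(\varepsilon,\delta)$-DP and $(\Gamma,\beta)$-accurate algorithm has

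$$\beta=O\left(\frac{\varepsilon\ln n}{\min\{\sqrt{dL},\ \ln m\}}\right).$$

If $\delta=0$, then $\beta=O(\varepsilon\ln n/(d\ln m))$.

*Proof.* The expected number of wrongly split nodes of margin at least $k$ is at most $nd\,\Gamma e^{-\beta(k-1)}$. So the algorithm is $k$-exact for $k=1+\lceil\ln(3nd\Gamma)/\beta\rceil$. Apply Theorem 4.1 and Proposition 4.2. ∎

Thus, with many attributes, $\beta$ must shrink polynomially with the depth. No choice of noise distribution or privacy accounting avoids this.

## 7. Conclusion

For a single private selection, asking only for clear winners removes the dependence on the number of candidates. We have shown that in a greedy tree, removing this dependence costs the square root of the depth, and that this price is tight.

The result has limitations. A factor of $L$ remains between the bounds when $\ln m\le\sqrt{dL}$. Theorem 4.1 improves on the single-selection bound only when $\ln m$ is much larger than $L$, so it concerns very large families of candidate splits. The proof also uses three-valued attributes and the Max operator, and we have not optimized the exponent $1/10$. Closing the gap, and treating binary attributes, information gain and geometric families of splits, remain open.

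## References

[1] I. C. Chaves, V. A. E. Farias, A. Perez, D. Mesquita, J. C. Machado. Differentially private selection using smooth sensitivity. IEEE S&P, 2025. arXiv:2504.08086.

[2] A. Friedman, A. Schuster. Data mining with differential privacy. KDD, 2010.

[3] K. Wang, T. Dick, M.-F. Balcan. Scalable and provably accurate algorithms for differentially private distributed decision tree learning. arXiv:2012.10602.

[4] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[5] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[6] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[7] A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.

[8] K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. NeurIPS, 2014.

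[9] G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.

[10] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[11] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

[12] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT, 2022.

[13] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. arXiv:2212.11967.

[14] C. J. Lebeda, D. Erb, T. Cebere, A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756.

[15] E. Bao, G. Cormode, X. Xiao, T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.

[16] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

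[17] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. IEEE Trans. Information Theory, 1964.

[18] D. Sleator, R. Tarjan. A data structure for dynamic trees. J. Computer and System Sciences, 1983.

[19] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[20] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[21] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA, 2010.

[22] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT, 2021.

[23] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.

## Appendix A. Upper Bound Proofs

### A.1. Privacy proof

**Lemma A.1 (Charging; after [21, 23]).** Fix two databases. Consider an adaptive process that makes a bounded number of draws, each with probabilities proportional to $e^{\eta s(\cdot)}$, where $\eta\le1/2$. Suppose that, given the history, the scores on the two databases differ by at most 2, and differ only on a set of outcomes called *hits*. Suppose also that no run draws more than $h$ hits. Then, on either database, the log-likelihood ratios of the draws sum to at most $10\eta(h+\ln(1/\gamma))$ with probability at least $1-\gamma$.

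*Proof.* Let $I_t$ indicate that draw $t$ is a hit, and let $p_t$ be the conditional probability of this on the actual database. The normalizing constant on the other database is larger by a factor of at most $1+(e^{2\eta}-1)p_t\le e^{4\eta p_t}$. So draw $t$ contributes at most $2\eta I_t+4\eta p_t$.

Given the history, $\mathbb E[e^{-I_t}]=1-(1-1/e)p_t\le e^{-p_t/2}$. Hence $\exp\big(\sum_t(p_t/2-I_t)\big)$ has expectation at most 1. By Markov's inequality, $\sum_tp_t\le2h+2\ln(1/\gamma)$ with probability at least $1-\gamma$. Substituting this bound proves the lemma. ∎

Fix neighbors that differ in a record $r$. The transcript of Algorithm 1 consists of its noisy counts and its draws, and it determines the output. Its density is a product of conditional densities. For a fixed transcript, $r$ follows a single path, and we bound three contributions to the log-likelihood ratio.

- The record enters at most $h+1$ executions of step 1. These contribute at most $\varepsilon/3$.
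- It belongs to at most one closed node, and hence to at most $1+\log_2S$ dyadic sums. These contribute at most $\varepsilon/3$.
- At a node reached by $r$, call $(a,j)$ a hit if it sends $r$ to a light child. Only hits have different scores on the two databases. Each hit increases $\ell$ along the path of $r$, so there are at most $h$ of them. By Lemma A.1, the draws contribute at most $\varepsilon/3$, except with probability $\delta$.

The total exceeds $\varepsilon$ with probability at most $\delta$, in either direction. This implies $(\varepsilon,\delta)$-DP. ∎

### A.2. Utility proof

Draw all Laplace variables in advance, indexed by order of use in step 1 and by dyadic interval in the counter. A Laplace variable $Y$ of scale $\mu$ has $\mathbb E e^{Y/(2\mu)}=4/3$. So a sum of $J$ independent copies exceeds $2\mu u$ in absolute value with probability at most $2(4/3)^Je^{-u}$.

Here $J=O(\ln n)$ and $\mu=O(\ln n/\varepsilon)$, and there are $O(S)$ sums to control. With probability at least $0.9$, all readings and all vectors $\tilde\tau$ therefore have $\ell_1$ error at most $E/3$.

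At step 2, the nodes closed since the current call began partition the records that have left its heavy path. So $\hat\tau$ is within $E$, in $\ell_1$ norm, of the class counts of $\mathbf x_v$.

Each draw has at most $\sigma m$ outcomes, and there are at most $S$ draws. With probability at least $0.9$, every draw has score within $\ln(10\sigma mS)/\eta$ of the maximum. Assume from now on that both events hold.

For every pair, $s(a,j)+\pi(a,j)$ is within $E$ of $\mathrm{MaxOp}(\mathbf x_v,a)$. Let $a^*$ be a best attribute, and pair it with its largest child. Every other child has at most $|\mathbf x_v|/2$ records, so this pair has penalty at most $E$. The drawn pair therefore satisfies

$$\big(\mathrm{MaxOp}(\mathbf x_v,a^*)-\mathrm{MaxOp}(\mathbf x_v,a)\big)+\pi(a,j)\le\alpha.$$

Both terms are nonnegative. In particular, step 4 chooses the best attribute whenever $g(v)>\alpha$.

A node split in step 4 has $|\mathbf x_v|>12\alpha$. There are thus at most $nd$ such nodes, and the limit of $S$ visits is not exceeded. Each light child has at most

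$$\hat n/2+\alpha\le|\mathbf x_v|/2+2\alpha\le\tfrac23|\mathbf x_v|$$

records, so a node with $\ell=h$ has at most one record.

Every node closed at depth less than $d$ therefore holds at most $14\alpha$ records. Neither it nor any descendant has margin greater than $14\alpha$. So with probability at least $0.8$, the tree is $k$-exact for $k=\lfloor14\alpha\rfloor+1$. Since $L\ge\ln n$, we have $k=O(L\ln(mn)/\varepsilon)$. ∎

### A.3. Proof of Proposition 5.4

Put $\eta=\varepsilon/(10(1+\ln(2/\delta)))$ and $\theta=1+\ln(2d/\delta)/\eta$. At each node, draw "split" or "stop" with probabilities proportional to $1$ and $e^{\eta(\theta-g(v))}$. On "split", use the best attribute, breaking ties by index.

Fix neighbors that differ in a record $r$. The only hit is "stop" on the path of $r$, and it occurs at most once. By Lemma A.1, the log-likelihood ratio of the draws is at most $\varepsilon$, except with probability $\delta/2$.

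The probability of splitting a node of margin at most 1 on this path is at most $de^{-\eta(\theta-1)}=\delta/2$. If no such split occurs, the same draws produce the same tree on both databases. The algorithm is therefore $(\varepsilon,\delta)$-DP.

Finally, take a union bound over the at most $nd$ nonempty internal nodes. With probability at least $2/3$, the algorithm stops at no node of margin at least $\theta+\ln(3nd)/\eta=O(L^2/\varepsilon)$. ∎
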